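# Dictionary Noise and the Decay Rate of Matching Pursuit in Slightly Biased Gaussian Dictionaries of Large Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis, Mallat and Avellaneda proposed that the renormalized residuals of a matching pursuit settle into a statistical equilibrium, the dictionary noise, which governs the asymptotic decay of the approximation error. They proved this for one dictionary of three vectors.

We construct such equilibria in high dimensions and compute their decay rate. The dictionary consists of $M=\lfloor N^k\rfloor$ normalized Gaussian vectors in $\mathbf R^N$, with $k\ge100$ fixed, whose entries have unit variance and a common mean between $N^{-1/5}$ and $1/\log N$. With probability tending to one as $N\to\infty$, the pursuit has finitely many absolutely continuous ergodic measures, each exponentially mixing up to a finite period. The residuals of almost every signal are equidistributed for one of them, and the error decays at the exponential rate $(\log(M/N)+O(\sqrt{\log N}))/N$. To leading order this is the worst rate that the dictionary permits.

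The dictionary is drawn once, and the pursuit runs forever in exact arithmetic. For mean zero we obtain the same results if the pursuit skips atoms that are nearly orthogonal to its last selection. We do not prove that the invariant measure is unique.

## 1 Introduction

A matching pursuit [13] approximates $f\in\mathbf R^N$ from a dictionary of unit vectors $g_1,\dots,g_M$, called atoms. Each iteration finds the atom best correlated with the residual $R^nf$ and removes the component along it. This multiplies the squared error by at most $1-\lambda_{\min}^2$, where

$$\lambda_{\min}=\min_{\|u\|=1}\max_j|\langle u,g_j\rangle| .$$

A random direction is better correlated with the dictionary than the worst direction. One would like to know which of the two describes the residuals in the long run.

Davis, Mallat and Avellaneda [4] treated this as a problem in dynamics. Their experiments suggested that the directions of the residuals approach an ergodic invariant measure, and that the mean selected correlation $\lambda_\infty$ under this measure is below its value for white noise and not far above $\lambda_{\min}$. They based a stopping rule and a denoising method on this picture. They proved chaos and ergodicity for three vectors in $\mathbf R^3$ with inner products $1/2$. In high dimensions their evidence was numerical, supported by a heuristic stochastic model.

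Later work gives convergence guarantees for sparse signals [5], geometric one-step bounds [12, 14], and the sharp worst-case rate in infinite dimensions [8]. The residual is also the error of the greedy Kaczmarz method for a consistent system with rows $g_j$. For Gaussian systems, Haddock and Needell [6] analyzed the initial iterations through the rows that have not yet been used, and conjectured an acceleration factor of $\log M$. None of these results determines the limit of $n^{-1}\log\|R^nf\|$ for a typical signal. In that limit atoms are reused indefinitely, and a single attracting cycle, however long, could capture the residuals.

We solve this problem for Gaussian dictionaries of size $N^k$, $k\ge 100$, with a small nonzero mean. The mean serves only to exclude nearly orthogonal pairs of atoms. Section 2 states the theorem, and section 3 describes the inverse branches of the pursuit.

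The main new estimates are in section 4. They rest on two elementary facts. An itinerary remains greedy when atoms that it does not use are deleted, and the pursuit conserves probability in every dictionary. We delete a few atoms used near one end of a long itinerary, average over them, and control the remaining iterations by conservation alone. The resulting loss does not accumulate with the number of iterations.

In section 5 we deduce that the transfer operator is quasi-compact on a Sobolev space. The theory of piecewise expanding maps [11, 17] assumes expansion in every direction, which we do not have. We adapt the method of virtual expansion, introduced for smooth maps by Tsujii [18]; see also [1]. Section 6 computes the decay rate.

## 2 Matching Pursuits with Gaussian Dictionaries

Fix $k\ge100$, and put $M=\lfloor N^k\rfloor$ and $L=\log(M/N)$. Let $z_1,\dots,z_M\in\mathbf R^N$ have independent $\mathcal N(\mu,1)$ entries, and let $g_j=z_j/\|z_j\|$. Almost surely any three atoms are linearly independent and no two are orthogonal. We write $P_j$ for the orthogonal projection onto $g_j^\perp$. Throughout, $N$ is large, and $C$ denotes constants that depend only on $k$.

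### 2.1 Renormalized Pursuits

The ordinary matching pursuit sets $R^0f=f$ and $R^{n+1}f=P_jR^nf$, where $j$ maximizes $|\langle R^nf,g_j\rangle|$. Ties go to the lowest index.

**Definition 2.1** *Two distinct atoms are **linked** if $|\langle g_i,g_j\rangle|\ge1/N$. The **guarded pursuit** makes its first selection as usual, and afterwards maximizes only over the atoms linked to the one just selected.*

For $\mu=0$ the guard excludes an expected fraction $O(N^{-1/2})$ of the atoms. For $\mu\ge N^{-1/5}$ we will see that, with high probability, all pairs are linked and the two pursuits coincide. It therefore suffices to study the guarded pursuit.

Let $S_i$ be the unit sphere of $g_i^\perp$, and let $X$ be the disjoint union of the $S_i$. Let $\sigma$ be the measure that restricts to the uniform probability on each $S_i$. If the pursuit selects $g_j$ at $u\in S_i$, we put

$$\lambda(u)=|\langle u,g_j\rangle|,\qquad Tu=\frac{P_ju}{\|P_ju\|}\in S_j .$$

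Bessel's inequality gives $\|P_ju\|^2=1-\lambda^2(u)\ge\langle g_i,g_j\rangle^2\ge N^{-2}$. For a $T$-invariant probability measure $\nu$, define as in [4]

$$\lambda_\infty(\nu)=\int\lambda\,d\nu,\qquad d_\infty(\nu)=-\frac12\int\log(1-\lambda^2)\,d\nu .$$

### 2.2 Dictionary Noise

**Theorem 2.1** *Fix $k\ge100$ and let $M=\lfloor N^k\rfloor$. Consider either the ordinary pursuit with $N^{-1/5}\le\mu\le1/\log N$, or the guarded pursuit with $0\le\mu\le1/\log N$. With probability tending to one as $N\to\infty$, the dictionary has the following properties.*

1. *For $\sigma$-almost every $u$ and every $n$, at least $0.9N$ singular values of $DT^n(u)$ are at least $M^{n/(2N)}$.*

2. *The set of absolutely continuous ergodic invariant probability measures of $T$ is finite and nonempty. For Lebesgue almost every $f\in\mathbf R^N$, the sequence $R^nf/\|R^nf\|$ is equidistributed for one of these measures $\nu$, and*
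$$\lim_{n\to\infty}-\frac1n\log\|R^nf\|=d_\infty(\nu).$$

3. *Each of these measures is an average of finitely many mutually singular probability measures $\nu_i$, which $T$ permutes cyclically. There are an integer $P\ge1$ and constants $K$ and $\rho<1$, all depending on the dictionary, such that*
$$\Big|\int\varphi\cdot\psi\circ T^{Pn}\,d\nu_i-\int\varphi\,d\nu_i\int\psi\,d\nu_i\Big|\le K\rho^n\|\varphi\|_{\rm Lip}\|\psi\|_\infty .$$

4. *Each of the measures in part 2 satisfies*
$$\big|Nd_\infty(\nu)-\log(M/N)\big|\le C\sqrt{\log N},\qquad \big|N\lambda_\infty^2(\nu)-2\log(M/N)\big|\le C\sqrt{\log N},$$
*and $\lambda_\infty(\nu)\le(1+C/\sqrt{\log N})\,\lambda_{\min}$.*

Here $\|\varphi\|_{\rm Lip}$ is the supremum of $|\varphi|$ plus its Lipschitz constant.

For comparison, the largest squared correlation of a uniformly random direction is $(2+o(1))\log M/N$. In the long run the pursuit thus retains only the fraction $(k-1)/k$ of its initial decay rate on white noise. This is the largest loss that the bound by $\lambda_{\min}$ allows.

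### 2.3 Geometry of the Dictionary

Define $\lambda_*>0$ by $N\lambda_*^2=2L-5\log\log N$. Then

$$\lambda_*^2\ge\frac{\log N}N,\qquad(1-\lambda_*^2)^{(N-1)/2}\le\frac{N^2}M .\tag{1}$$

The next lemma is a variant of known estimates for the inradius of a random polytope [3].

**Lemma 2.1** *With probability tending to one, $\sqrt N/2\le\|z_j\|\le2\sqrt N$ for all $j$, and both $\lambda_{\min}$ and $\inf_X\lambda$ are at least $\lambda_*+1/N$. If $\mu\ge N^{-1/5}$, then in addition all pairs of atoms are linked.*

Proof: Gaussian tail bounds give $\|z_j\|^2=N(1+\mu^2)+O(\sqrt{N\log N})$ and $\langle z_i,z_j\rangle=\mu^2N+O(\sqrt{N\log N})$ for all $i\ne j$. This proves the first and last assertions, and shows that $\|z_j\|^2\le N(1+1/\log N)$.

The $\varepsilon$-net theorem [2] states that, with probability tending to one, $M$ independent samples meet every set of measure at least $Cv\log M/M$ in a class of VC dimension $v$. Intersections of two half-spaces have $v=O(N)$.

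Put $B^2=2L-4\log\log N$. For orthonormal $u,g$, one of the four sets $\{z:\pm\langle z,u\rangle\ge B,\ \pm\langle z,g\rangle\ge1\}$ has measure at least $e^{-B^2/2}/(CB)\ge N(\log N)^{3/2}/(CM)$. It therefore contains some $z_j$. Then $|\langle g_j,g\rangle|\ge1/N$ and $N\langle g_j,u\rangle^2\ge B^2-C\ge N(\lambda_*+1/N)^2$. For $u\in S_i$ take $g=g_i$. For $\lambda_{\min}$ take any $g\perp u$. □

## 3 Inverse Branches and Chaos

### 3.1 Words and the Transfer Operator

A *word* of length $n$ is a sequence $w=(j_0,\dots,j_n)$ with $j_t\ne j_{t-1}$. It lists selections backwards in time. Put $G_t=\langle g_{j_{t-1}},g_{j_t}\rangle$. For $y\in S_{j_0}$, define

$$x_0=y,\qquad x_t=x_{t-1}-\frac{\langle x_{t-1},g_{j_t}\rangle}{G_t}\,g_{j_{t-1}},\qquad u_t=\frac{x_t}{\|x_t\|},\qquad\lambda_t=|\langle u_t,g_{j_{t-1}}\rangle| .$$

Thus $x_t$ is the unique vector of $g_{j_t}^\perp$ with $P_{j_{t-1}}x_t=x_{t-1}$, and $\|x_{t-1}\|^2=(1-\lambda_t^2)\|x_t\|^2$.

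The orthogonal projection between two hyperplanes with unit normals $g,g'$ has singular values $1,\dots,1,|\langle g,g'\rangle|$. A linear isomorphism $A$ in dimension $N-1$ induces a map of unit spheres with Jacobian $|\det A|\,\|Ay\|^{-(N-1)}$. Hence the diffeomorphism $A_w:y\mapsto u_n$ from $S_{j_0}$ to $S_{j_n}$ has Jacobian

$$W_w(y)=\|x_n\|^{-(N-1)}\prod_{t=1}^n|G_t|^{-1}=\prod_{t=1}^n\frac{(1-\lambda_t^2)^{(N-1)/2}}{|G_t|}.\tag{2}$$

Let $I\subset\{1,\dots,M\}$ contain the indices of $w$. Let $\Omega_w^I$ be the closed set of $y$ such that, for every $t$, the atom $g_{j_{t-1}}$ is linked to $g_{j_t}$ and maximizes $|\langle x_t,g_l\rangle|$ among the atoms $g_l$, $l\in I$, linked to $g_{j_t}$. We omit $I$ for the full dictionary.

Fixing the signs of the $\langle x_t,g_{j_{t-1}}\rangle$ splits $\Omega^I_w$ into at most $2^n$ convex spherical polyhedra. The boundary of $\Omega^I_w$ lies in the union of the great spheres

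$$\{y:\langle x_r,g_{j_{r-1}}\pm g_l\rangle=0\},\qquad1\le r\le n,\quad l\in I\setminus\{j_{r-1}\}.$$

We call these the *walls* of $w$, and $(r,l,\pm)$ their *labels*. There are at most $2nM$ walls. The $\delta$-neighborhood of a great sphere has measure at most $N\delta$.

The transfer operator $\mathcal L$, which maps a density with respect to $\sigma$ to the density of its image under $T$, satisfies

$$\mathcal L^nh=\sum_w\mathbf 1_{\Omega_w}W_w\cdot h\circ A_w ,$$

where $w$ runs over the words of length $n$. We will use two properties of these sets.

*Deletion.* If $w$ uses no index of $F$, then $\Omega_w^I\subset\Omega_w^{I\setminus F}$.

*Conservation.* Away from the walls a point has only one itinerary. So for every $I$, $n$ and $h\ge0$,

$$\sum_{w\in I^{n+1}}\int_{\Omega_w^I}W_w\cdot h\circ A_w\,d\sigma\le\int_Xh\,d\sigma .\tag{3}$$

### 3.2 Expansion

**Definition 3.1** *The pair $(w,y)$ is **regular** if $\sqrt N/2\le\|z_{j_t}\|\le2\sqrt N$, $|G_t|\ge1/N$ and $\lambda_t\ge\lambda_*$ for all $t$.*

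Regularity involves only the atoms of $w$. By (1) and (2), a regular pair satisfies

$$W_w(y)\le(N^3/M)^n\le1,\qquad\|x_n\|\ge(M/N^2)^{n/N}.\tag{4}$$

For $\xi\perp g_{j_0}$ we write $\xi_t=P_{j_t}\cdots P_{j_1}\xi$.

**Lemma 3.1** *Suppose that consecutive atoms of $w$ are linked.*

*(i) We have $1\le\|x_t\|/\|x_{t-1}\|\le N$ and $\|\xi_t\|\ge N^{-t}\|\xi\|$. The map $y\mapsto u_t$ and its inverse are $2N^t$-Lipschitz.*

*(ii) There is a subspace $V_w\subset g_{j_0}^\perp$ of dimension at least $0.95N-1$, determined by the atoms of $w$, such that $\|\xi_n\|\ge N^{-20n/N}\|\mathrm{proj}_{V_w}\xi\|$.*

*(iii) If also $\xi\perp y$, then $(DA_w(y))^{-\mathsf T}\xi=\|x_n\|\,\xi_n$.*

Proof: Part (i) follows from the singular values of a projection between hyperplanes. The singular values of $\xi\mapsto\xi_n$ are at most one, and their product is at least $N^{-n}$. So at most $N/20$ of them are below $N^{-20n/N}$, which gives (ii).

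The inverse of $A_w$ is $u\mapsto Qu/\|Qu\|$, with $Q=P_{j_0}\cdots P_{j_{n-1}}$. Its derivative at $u_n$ is $\|x_n\|\,\mathrm{proj}_{y^\perp}Q$. Transposing, and noting that $\langle\xi_n,x_n\rangle=\langle\xi,y\rangle=0$, gives (iii). □

On the event of lemma 2.1, $(w,y)$ is regular whenever $y\in\Omega_w$. For $\xi\in V_w\cap y^\perp$ we then have $\|x_n\|\|\xi_n\|\ge(M/N^{22})^{n/N}\|\xi\|$. This proves part 1 of theorem 2.1.

## 4 Averaging over Atoms

The bound (4) gives only $\mathcal L^n1\le N^{3n}$. This loss far exceeds the expansion, which is a factor $1+O(\log N/N)$ per iteration. We now remove it. Our parameters are

$$n_0=N^4,\quad n_1=N^6,\quad\eta=M^{-5n_1},\quad m=8\Big\lfloor\frac N{8\log N}\Big\rfloor,\quad b=\Big\lfloor\frac N{\sqrt{\log N}}\Big\rfloor,\quad p=N-2-b .$$

Note that $M^m\le e^{CN}$.

### 4.1 Smoothing by a Short Word

**Lemma 4.1** *Let $w$ have length $t\le m+1$. Let $F$ be a set of indices, each occurring exactly once in $w$ and different from $j_0$ and $j_t$. Suppose that $F$ contains $j_{t-4},\dots,j_{t-1}$ and at least $m/4$ of $j_1,\dots,j_{t-5}$. Fix the vectors $z_j$ with $j\notin F$, a point $y\in S_{j_0}$, and a function $\varphi\ge0$ on $S_{j_t}$. Write $E_F$ for expectation over $(z_j)_{j\in F}$, and $\mathbf 1_{\rm reg}$ for the indicator that $(w,y)$ is regular. Then*

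$$E_F\big[\mathbf 1_{\rm reg}W_w(y)\varphi(u_t)\big]\le e^{CN}\int\varphi\,d\sigma .\tag{5}$$

*For any fixed unit vector $\xi\perp g_{j_0}$, fixed subspace $V$ of dimension at least $9$, and $0<\zeta<1$,*

$$E_F\big[\mathbf 1_{\rm reg}W_w(y)\varphi(u_t)\mathbf 1\{\|\mathrm{proj}_V\xi_t\|\le\zeta\}\big]\le N^{CN}\zeta^{1/6}\int\varphi\,d\sigma .\tag{6}$$

Proof: *The last atom.* Condition on everything except $z=z_{j_{t-1}}$. The vector

$$u_{t-1}=\cos\theta\,u_{t-2}+\sin\theta\,g_{j_{t-2}},\qquad|\theta|<\pi/2,$$

is determined by $u_{t-1}\perp z$. Polar coordinates in the plane of $u_{t-2}$ and $g_{j_{t-2}}$ give $dz=|a|\,d\theta\,dz'$, where $dz'$ is Lebesgue measure on $u_{t-1}^\perp$ and $|a|\le\|z\|$. The density of $z$ is at most one, and a ball of radius $2\sqrt N$ in $u_{t-1}^\perp$ has volume at most $C^N$. So on $\{\|z\|\le2\sqrt N\}$, the law of $(\theta,z/\|z\|)$ is at most $C^Nd\theta$ times the uniform probability on the unit sphere of $u_{t-1}^\perp$.

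Given $\theta$, the vector $z/\|z\|$ is, up to sign, the normalized projection of $u_t$ onto $u_{t-1}^\perp$. This projection has length $\lambda_t$. As in (2), the Jacobian of the normalized projection is at most $\lambda_t^{-(N-1)}$. Consequently

$$(\theta,u_t)\text{ has density at most }C^N\lambda_t^{-(N-1)}\text{ on the regular event.}\tag{7}$$

In particular, the conditional density of $u_t$ on that event is at most $N^N$.

*The earlier atoms.* Fix $\theta$ and a value $u$ of $u_t$. Put

$$D=\mathrm{dist}(x_{t-1},\mathbf Ru)=\lambda_t\|x_{t-1}\| .$$

On the regular event $W_w\le N^{m+1}\|x_{t-1}\|^{-(N-1)}$. By (7), to prove (5) it suffices to bound the expectation of $D^{-(N-1)}$ by $e^{CN}$ on the event that $z_{j_0},\dots,z_{j_{t-2}}$ obey the norm bounds and $\lambda_1,\dots,\lambda_t\ge\lambda_*$.

On this event $D\ge\lambda_*$. Suppose that $D\le r\le1$. Then $\|x_{t-1}\|\le1/\lambda_*\le\sqrt N$, and therefore

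$$x_{t-1}=y+\sum_{i=0}^{t-2}\kappa_iz_{j_i},\qquad\frac{\lambda_*}{2\sqrt N}\le|\kappa_i|\le2 .$$

Round each $\kappa_i$ away from zero to a multiple of $N^{-3}$. This moves the sum by less than $r$, and leaves at most $(5N^3)^m\le e^{CN}$ possible coefficient vectors.

For each fixed coefficient vector, the sum is Gaussian with covariance $v^2\mathrm{Id}$, where $v^2\ge m\lambda_*^2/(16N)\ge1/(CN)$. Its distance to $\mathbf Ru$ is at most $2r$ with probability at most $(Cr)^{N-1}$. So the probability that our event occurs with $D\le r$ is at most $e^{CN}r^{N-1}$. Summing over dyadic $r\in[\lambda_*,1]$ proves (5).

*The direction $\xi$.* Write $z^1,\dots,z^4$ for $z_{j_{t-4}},\dots,z_{j_{t-1}}$, and condition on all other vectors. Put $\xi^0=\xi_{t-5}/\|\xi_{t-5}\|$, recalling that $\|\xi_{t-5}\|\ge N^{-m}$ on the regular event. Let

$$\xi'=P_{j_{t-3}}P_{j_{t-4}}\xi^0=\xi^0-a_1z^1-a_2z^2,\qquad a_1=\langle\xi^0,z^1\rangle/\|z^1\|^2 .$$

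Let $U_0$ be the span of $x_{t-5}$, $g_{j_{t-5}}$, $\xi^0$, $(1,\dots,1)$ and $z^3$. Put $U=U_0+\mathbf Rx_{t-2}$ and $\tau=\mathrm{dist}(\xi',U)$. The number $\tau$ does not depend on $z^4$.

We first show that $\tau$ is rarely small. Modulo $U_0$ we have $x_{t-2}=\kappa(z^1+\beta Yz^2)$ for a scalar $\kappa$, where

$$Y=\langle u_{t-3},z^3\rangle,\qquad|\beta|=\frac{\|z^1\|}{\lambda_{t-3}|\langle z^2,z^3\rangle|}.$$

The numbers $a_1,a_2,\beta$ are determined by $z^1$, $z^2$ and $\langle z^2,z^3\rangle$. Given these, $Y$ is Gaussian with variance one, because $u_{t-3}\perp z^2$.

If the first $t-2$ steps are regular, then $1/(8\sqrt N)\le|\beta|\le8N$ and $|Y|\le2\sqrt N$. Let $s_2$ be the smaller singular value of the pair $(z^1,z^2)$ projected onto $U_0^\perp$. Then

$$\tau\ge s_2\,\frac{|a_1\beta Y-a_2|}{\sqrt{1+\beta^2Y^2}}\ge N^{-C}\,s_2\,|\langle\xi^0,z^1\rangle|\,\Big|Y-\frac{a_2}{a_1\beta}\Big| .$$

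Each of the last three factors is below $\delta$ with probability at most $C\delta$. For $s_2$, this holds because, given $z^3$, the projected vectors are independent standard Gaussians in dimension at least $N-5$. Hence the probability that these steps are regular and $\tau<\sqrt\zeta$ is at most $N^C\zeta^{1/6}$. By (4) and (7), this case contributes at most $N^{N+C}\zeta^{1/6}\int\varphi\,d\sigma$ to (6).

For the remaining case, condition on $z^3$ and $z^4$. The law of $(z^1,z^2)$ is invariant under the orthogonal maps that fix $U_0$ pointwise, and $x_{t-2}$ is an equivariant function of $(z^1,z^2)$. So the conditional law given $x_{t-2}$ is invariant under the orthogonal maps $O$ that fix $U$ pointwise. Applying such an $O$ to $(z^1,z^2)$ changes none of $\mathbf 1_{\rm reg}$, $W_w$, $u_t$ and $\tau$, and it replaces $\xi'$ by $O\xi'$.

Since $\dim U\le6$, there is a unit vector $v\in V$ orthogonal to $U$, $z^4$ and $g_{j_t}$. After applying $O$, the event in (6) implies $|\langle v,O\xi'\rangle|\le N^m\zeta$. For Haar distributed $O$ this has probability at most $N^{m+1}\zeta/\tau$. Together with (5), this bounds the contribution of $\tau\ge\sqrt\zeta$. □

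### 4.2 Uniform Bounds for Long Words

By the *weight at $y$* of a class of words we mean the sum of $W_w(y)$ over the words in the class with $y\in\Omega_w$.

**Proposition 4.1** *With probability tending to one, the following hold for all $j_0$, all $y\in S_{j_0}$ and all unit vectors $\xi\perp g_{j_0}$.*

*(a) For $n=n_0$ and for $n=n_1$, the words of length $n$ have weight at most $e^{CN}$.*

*(b) The words of length $n=n_1$ with $\|x_n\|\|\xi_n\|\le e^{N^5}$ have weight at most $e^{-N^4}$.*

*(c) The words of length $n=n_0+n_1$ for which $u_{n_0}$ is within $\eta$ of a wall of $(j_{n_0},\dots,j_n)$ have weight at most $e^{-N^4}$.*

*(d) For $n=n_1$, we have $\sum_w\mathbf 1_{\Omega_w}(y)W_w(y)(\|x_n\|/\|x_{n-b}\|)^p\le e^{CN}(M/N)^b$.*

Proof: Fix $j_0$, condition on $z_{j_0}$, and fix $y$ and $\xi$. We treat the four cases together. In case (c), each word also carries the label $(r,l,\pm)$ of a wall of $(j_{n_0},\dots,j_n)$, and we count $l$ as an index used by the word. Define

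$$\chi_w=\begin{cases}1&\text{in case (a)},\\ e^{2N^4}\mathbf 1\{\|x_n\|\|\xi_n\|\le2e^{N^5}\}&\text{in case (b)},\\ e^{2N^4}\mathbf 1\{u_{n_0}\text{ is within }2\eta\text{ of the labelled wall}\}&\text{in case (c)},\\ (N/M)^b(\|x_n\|/\|x_{n-b}\|)^p&\text{in case (d)}.\end{cases}$$

For regular pairs, $\chi_w\le e^{2N^4}$ in every case. For $I\ni j_0$, put

$$Y_w^I=\mathbf 1_{\rm reg}\,\mathbf 1\{\mathrm{dist}(y,\Omega_w^I)\le\eta^2\}\,W_w(y)\chi_w,\qquad Z^I=\sum_wY_w^I,$$

where $w$ starts at $j_0$ and uses only indices in $I$. Let $\mathcal M_q=\max_IE(Z^I)^q$. We claim that

$$\mathcal M_q\le e^{CN}\mathcal M_{q-1}\qquad(1\le q\le N^8).\tag{8}$$

Expand $(Z^I)^q$ as a sum over words $w_1,\dots,w_{q-1},w$. Together these use at most $q(n+2)\le N^{15}$ indices.

*Splitting the last word.* Call a position of $w$ *fresh* if its index occurs nowhere else in $w$, in its label, or among the indices used by $w_1,\dots,w_{q-1}$. Cut the positions $1,\dots,n-1$ into consecutive blocks of size $m$, ignoring an incomplete last block. A block is *good* if fewer than $m/10$ of its positions are not fresh.

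Suppose that the first good block follows position $\ell$. Its second half contains $m/8$ disjoint quadruples, so it contains four consecutive fresh positions. Let $t-4,\dots,t-1$ be the first such run. Let $F$ consist of the indices of this run and those at the fresh positions of the first half. Split $w$ into a *head* $(j_0,\dots,j_\ell)$, a *middle* $(j_\ell,\dots,j_t)$ and a *tail* $(j_t,\dots,j_n)$. The weight $W_w$ factors accordingly. The middle satisfies the hypotheses of lemma 4.1, and $F$ is not used by the head, the tail, the label or the other words.

*Heads.* Fix the other words, the label, and the indices of $w$ after position $\ell$. At least $\ell/10$ of the positions $1,\dots,\ell$ are not fresh. At least half of these carry an index that is already fixed or that occurs earlier in the head. Such a position has at most $N^{15}$ possible values. By (4), the regular heads therefore have total weight at most

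$$2^\ell M^\ell\Big(\frac{N^{15}}M\Big)^{\ell/20}\Big(\frac{N^3}M\Big)^\ell\le N^{-\ell}.\tag{9}$$

If no block is good, the same count applies with $\ell\ge n-m\ge N^4/2$. The sum of $Y^I_w$ over such words is at most $2nM\cdot M^me^{2N^4}N^{-\ell}\le1$.

*Tails.* Let $w'$ be the tail. If $Y_w^I\ne0$, then deletion and lemma 3.1(i) give $\mathrm{dist}(u_t,\Omega_{w'}^{I\setminus F})\le\eta$. Define

$$\varphi_{w'}(u)=\mathbf 1\{(w',u)\text{ is regular}\}\,\mathbf 1\{\mathrm{dist}(u,\Omega_{w'}^{I\setminus F})\le\eta\}\,W_{w'}(u).$$

This function is at most one and does not depend on $(z_j)_{j\in F}$.

Suppose that, for every tail and label, we take the $4N^n\eta$-neighborhood of one great sphere. The sum of the measures of these neighborhoods is at most

$$M^{n+1}\cdot2nM\cdot4N^{n+1}\eta\le M^{-n_1}\le e^{-2N^4}.\tag{10}$$

Outside $\Omega^{I\setminus F}_{w'}$, the function $\varphi_{w'}$ is supported within $\eta$ of the walls. So (3) and (10) give

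$$\sum_{w'}\int\varphi_{w'}\,d\sigma\le2M .\tag{11}$$

*Averaging the middle.* Fix the other words, $\ell$, $t$, $F$, the indices $j_{\ell+1},\dots,j_{t-1}$, and all vectors outside $F$. We show that

$$\sum_{\text{heads, tails, labels}}E_FY_w^I\le e^{CN}N^{-\ell/2}.\tag{12}$$

In each case we apply lemma 4.1 to the middle, starting from $u_\ell$. Its bounds are uniform in the head. We then sum over heads by (9), and finally over tails and labels.

If $\ell\ge N^4/2$, use $\chi_w\le e^{2N^4}$ with (5) and (11). A factor $N^{-\ell/2}$ from (9) absorbs $e^{2N^4}$ and the number of labels.

Suppose now that $\ell<N^4/2$, so that $t<n_0$. Case (a) again follows from (5) and (11).

In case (b), take $V=V_{w'}$. By (4) and lemma 3.1, $\|x_n\|\|\xi_n\|\ge N^{78N^5}\|\mathrm{proj}_V\xi_t\|$ and $\|\xi_\ell\|\ge N^{-N^4}$. So $Y_w^I\ne0$ implies $\|\mathrm{proj}_V\xi_t\|\le N^{-60N^5}\|\xi_\ell\|$. Apply (6) to $\xi_\ell/\|\xi_\ell\|$. The factor $\zeta^{1/6}=N^{-10N^5}$ absorbs $N^{CN}e^{2N^4}$.

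In case (c), $Y_w^I\ne0$ places $u_t$ within $4N^n\eta$ of a great sphere determined by the tail and the label. Apply (5) and (10).

In case (d), $\chi_w$ is a function of the tail and of $u_t$. The difference $x_n-x_{n-b}$ lies in the span of $b$ atoms. Hence $\chi_w\le h(u_n)$, where

$$h(u)=(N/M)^b\sum_{J\subset I\setminus F,\ |J|\le b}\mathrm{dist}\big(u,\mathrm{span}\{g_j:j\in J\}\big)^{-p}.$$

For $u\in S_i$, each distance is at least the distance to some fixed $b$-dimensional subspace of $g_i^\perp$. For uniform $u$, the square of the latter has the law $\mathrm{Beta}(\frac{N-1-b}2,\frac b2)$. Each term of the sum therefore has integral over $S_i$ at most

$$\mathrm B(\tfrac12,\tfrac b2)\big/\mathrm B(\tfrac{N-1-b}2,\tfrac b2)\le C^N .$$

There are at most $(eM/b)^b\le e^N(M/N)^b$ terms, so $\int_Xh\,d\sigma\le e^{CN}$. By (3) and (10), $\sum_{w'}\int\varphi_{w'}\chi_w\,d\sigma\le e^{CN}$, and (5) applies. This proves (12).

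*The moment bound.* For each $\ell$ there are at most $e^{CN}$ choices of $t$, $F$ and $j_{\ell+1},\dots,j_{t-1}$. Fix one. The other words avoid $F$, so deletion gives

$$\prod_{i<q}Y^I_{w_i}\le\prod_{i<q}Y^{I\setminus F}_{w_i}.$$

The right side does not depend on $(z_j)_{j\in F}$. We may thus apply (12) and then sum over $w_1,\dots,w_{q-1}$. The contribution to $E(Z^I)^q$ is at most $e^{CN}N^{-\ell/2}E(Z^{I\setminus F})^{q-1}$. Summing over all choices, and adding the words with no good block, proves (8).

*Uniformity.* Take $q=N^8$. By (8) and Markov's inequality, the sum $Z$ for the full dictionary is at most $e^{CN}$, except with probability $e^{-N^8}$. Given $z_{j_0}$, choose an $\eta^2$-net of $S_{j_0}$ for each of $y$ and $\xi$. The number of pairs, over all $j_0$, is at most $M(3/\eta^2)^{2N}\le e^{CN^7\log N}$. So with probability tending to one, all four sums are at most $e^{CN}$ at all net points, and the event of lemma 2.1 holds.

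Now take arbitrary $y$ and $\xi$, and a word with $y\in\Omega_w$. Passing to the nearest net points moves each $x_t$, $u_t$ and $\xi_t$ by at most $2N^n\eta^2$. The pair remains regular, because $\lambda_t\ge\lambda_*+1/N$. The weight and the power in (d) change by at most a factor of two. The conditions in (b) and (c) imply those in the definition of $\chi_w$. The four assertions follow. □

## 5 Invariant Measures

From now on we fix a dictionary for which lemma 2.1 and proposition 4.1 hold.

### 5.1 The Transfer Operator on a Sobolev Space

Let $\Delta$ be the Laplacian of $X$, let $\Lambda=(1-\Delta)^{1/2}$, and give $H^s$ the norm $\|\Lambda^sh\|_{L^2(\sigma)}$. We take

$$s=N^{-3}.$$

The first lemma controls the effect of the discontinuities of $T$.

**Lemma 5.1** *Let $\mathcal Kh=\sum_w\mathbf 1_{\Omega_w}\theta_wW_w\cdot h\circ A_w$, summed over words of length $n\ge1$. Suppose that $0\le\theta_w\le1$ and that each $\theta_w$ is $B$-Lipschitz, with $B\ge1$. Then*

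$$\|\mathcal K\|_{H^s\to H^s}\le\|\mathcal K1\|_\infty^{(1-4s)/2}\,(BM^{Cn})^{4s}.$$

Proof: The Cauchy–Schwarz inequality gives $|\mathcal Kh|^2\le\mathcal K1\cdot\mathcal K|h|^2$. By (3), the norm of $\mathcal K$ on $L^2$ is at most $\|\mathcal K1\|_\infty^{1/2}$. By interpolation, it remains to bound its norm on $H^{1/4}$ by $BM^{Cn}$.

Only words whose consecutive atoms are linked contribute. For these, $W_w\le N^n$, $|\nabla W_w|\le N^{n+1}W_w$ and $\|DA_w\|\le N^n$ on the whole sphere. Since $W_w$ is the Jacobian of $A_w$, the operator $h\mapsto\theta_wW_w\cdot h\circ A_w$ has norm at most $BN^{Cn}$ on $L^2$ and on $H^1$, hence on $H^{1/4}$. It therefore suffices to show that multiplication by the indicator of a convex spherical polyhedron has norm at most $C\sqrt N$ on $H^{1/4}$.

On a circle, indicators of arcs are uniformly bounded multipliers of $H^{1/4}$ [16]. As in [16], we reduce to one dimension. On a sphere of dimension $d=N-2$, let $\mathcal Q(h)$ be the average over great circles of the squared $H^{1/4}$ norm of the restriction of $h$. This form is rotation invariant, so it is diagonal in spherical harmonics.

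A normalized harmonic with Laplace eigenvalue $-\omega$ restricts to frequencies $j$ with $j^2\le\omega$. The mean of $j^2$, weighted by energy and averaged over circles, is $\omega/d$. From

$$(1+j^2)(1+\omega)^{-3/4}\le(1+j^2)^{1/4}\le(1+\omega)^{1/4}$$

we get $\|h\|_{H^{1/4}}^2/d\le\mathcal Q(h)\le\|h\|^2_{H^{1/4}}$. A convex polyhedron meets almost every great circle in an arc or not at all, so the multiplier bound follows. □

The *essential norm* of an operator is its distance to the compact operators.

**Proposition 5.1** *The operator $\mathcal L$ is bounded on $H^s$, and $\mathcal L^{n_0+n_1}$ has essential norm at most $1/2$.*

Proof: Boundedness follows from lemma 5.1. For each word of length $n_1$, choose a smooth function $0\le\psi_w\le1$ whose support is a compact subset of $\Omega_w$ avoiding the walls. We require $\psi_w=1$ at the points of $\Omega_w$ farther than $\eta$ from all walls, and $|\nabla\psi_w|\le C/\eta$. Write

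$$\mathcal A_wh=\psi_wW_w\cdot h\circ A_w,\qquad\mathcal A=\sum_w\mathcal A_w,\qquad\mathcal L^{n_1}=\mathcal A+\mathcal B .$$

The operator $\mathcal L^{n_0}\mathcal B$ has the form considered in lemma 5.1, with $B\le M^{Cn_1}$. Parts (a) and (c) of proposition 4.1 give

$$\|\mathcal L^{n_0}\|_{H^s\to H^s}\le e^{CN\log N},\qquad\|\mathcal L^{n_0}\mathcal B\|_{H^s\to H^s}\le e^{-N^4/4}M^{CN^3}\le\tfrac14 .\tag{13}$$

The estimate for the smooth part $\mathcal A$ is Tsujii's criterion [18], which we derive from three standard facts about classical pseudodifferential operators on a closed manifold [7, 9, 15]:

- Their kernels are smooth off the diagonal.
- Conjugation by a diffeomorphism preserves the class, and transforms the principal symbol by the cotangent map.
- An operator of order zero has essential norm on $L^2$ equal to the maximum modulus of its principal symbol.

Let $\mathcal S=\Lambda^s\mathcal A\Lambda^{-s}$, acting on $L^2$. Then

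$$\mathcal S\mathcal S^*=\sum_{w,w'}\Lambda^s\mathcal A_w\Lambda^{-2s}\mathcal A_{w'}^*\Lambda^s,\qquad\mathcal A_w^*\varphi=(\psi_w\varphi)\circ A_w^{-1}.$$

The compact sets $A_w(\mathrm{supp}\,\psi_w)$ are pairwise disjoint, since their points have unique itineraries. So the terms with $w\ne w'$ are smoothing. The remaining terms form an operator of order zero. By lemma 3.1(iii), its principal symbol at a unit covector $(y,\xi)$ is

$$\sum_w\psi_w(y)^2\,W_w(y)\,\big(\|x_{n_1}\|\|\xi_{n_1}\|\big)^{-2s}.$$

Split this sum according to whether $\|x_{n_1}\|\|\xi_{n_1}\|$ exceeds $e^{N^5}$. This quantity is always at least $N^{-n_1}$. By proposition 4.1(a) and (b), the symbol is at most

$$e^{CN}e^{-2N^2}+e^{-N^4}N^{2N^3}\le e^{-N^2}.$$

Thus $\mathcal A$ has essential norm at most $e^{-N^2/2}$ on $H^s$. Since $\mathcal L^{n_0+n_1}=\mathcal L^{n_0}\mathcal A+\mathcal L^{n_0}\mathcal B$, the proposition follows from (13). □

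### 5.2 Ergodic Components

We now prove parts 2 and 3 of theorem 2.1. By proposition 5.1, the spectrum of $\mathcal L$ outside some disc of radius less than one consists of finitely many eigenvalues of finite multiplicity. Since $H^s\subset L^1$ and $\mathcal L$ contracts $L^1$, no eigenvalue has modulus above one, and those of modulus one have no nontrivial Jordan blocks. If $\Pi$ is the finite rank spectral projection for the eigenvalues of modulus one, then

$$\|\mathcal L^n(1-\Pi)\|_{H^s\to H^s}\le K\rho^n\tag{14}$$

for some $K$ and $\rho<1$. As $H^s$ is dense in $L^1$, the iterates of every probability density approach the $L^1$ unit ball of the range of $\Pi$, which is compact.

The theorem of Lasota, Li and Yorke [10] applies to any Markov operator with such a compact attracting set. It provides finitely many probability densities $h_i$, with disjoint supports and permuted by $\mathcal L$, such that every $h\in L^1$ satisfies

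$$\Big\|\mathcal L^n\Big(h-\sum_ia_i(h)h_i\Big)\Big\|_1\to0\tag{15}$$

for suitable coefficients $a_i(h)$. By (14) and (15), the $h_i$ span the range of $\Pi$. In particular they belong to $H^s$.

Put $\nu_i=h_i\sigma$, and let $P$ be the order of the permutation. For Lipschitz $\varphi$ we have $\varphi h_i\in H^s$ and $|\mathcal L^{Pn}(\varphi h_i)|\le\|\varphi\|_\infty h_i$. By (14), $\mathcal L^{Pn}(\varphi h_i)$ converges exponentially to a combination of the $h_j$. Its support and integral identify the limit as $h_i\int\varphi\,d\nu_i$. This is the mixing estimate of part 3.

It follows that the average $\nu$ of the $\nu_i$ over a cycle of the permutation is ergodic. By (15), every absolutely continuous invariant probability measure is a convex combination of these averages.

The set $\bigcup_i\{h_i>0\}$ is forward invariant up to a null set. By (15) with $h=1$, almost every orbit enters it. Preimages of $\sigma$-null sets under $T$, and under the first iteration of the pursuit, are null. Birkhoff's theorem, applied to a countable dense set of continuous functions and to the bounded function $\log(1-\lambda^2)$, now gives part 2. □

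## 6 The Decay Rate

It remains to prove part 4. Let

$$\Phi(u)=\prod_{i=0}^{b-1}\big(1-\lambda^2(T^iu)\big)^{-p/2}.$$

Proposition 4.1(d) says that $\mathcal L^{n_1}\Phi\le e^{CN}(M/N)^b$. Iterating the positive operator $h\mapsto\mathcal L^{n_1}(\Phi h)$ gives, for every $r$,

$$\int_X\prod_{i=0}^{r-1}\Phi\circ T^{in_1}\,d\sigma\le M\big(e^{CN}(M/N)^b\big)^r .$$

By Markov's inequality and the Borel–Cantelli lemma,

$$\limsup_{r\to\infty}\frac1r\sum_{i=0}^{r-1}\log\Phi(T^{in_1}u)\le bL+CN$$

for $\sigma$-almost every $u$.

Let $\nu$ be an absolutely continuous invariant probability measure. By Birkhoff's theorem for $T^{n_1}$, these averages converge $\nu$-almost everywhere, and the limit has integral $\int\log\Phi\,d\nu=pb\,d_\infty(\nu)$. Therefore

$$d_\infty(\nu)\le\frac{L+CN/b}{N-2-b}\le\frac{L+C\sqrt{\log N}}N .$$

In the other direction, lemma 2.1 and Jensen's inequality give

$$\frac{2L-5\log\log N}N=\lambda_*^2\le\lambda_\infty^2(\nu)\le\int\lambda^2\,d\nu\le2d_\infty(\nu).$$

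Since $\lambda_{\min}\ge\lambda_*$, all three assertions of part 4 follow. This completes the proof of theorem 2.1. □

## 7 Conclusion

For slightly biased Gaussian dictionaries of size $N^k$, $k\ge100$, dictionary noise exists with high probability and describes the residuals of almost every signal. Its correlation with the dictionary is asymptotic to $\sqrt{2\log(M/N)/N}$. This is below the white noise value $\sqrt{2\log M/N}$, and to leading order no vector has a smaller correlation. It gives an explicit value, for these dictionaries, of the threshold $\lambda_\infty$ that [4] uses to separate coherent structures from noise.

Three questions remain open. We have shown that the ergodic components are finite in number and share the same leading decay rate, but not that there is only one. The exponent $100$ comes from (9) and has not been optimized, but our counting does not reach dictionaries of size proportional to $N$. Finally, the proof needs successive selections to be bounded away from orthogonality. It therefore does not cover the unguarded pursuit with centered Gaussian atoms, or the Dirac–Fourier and Gabor dictionaries of [4].

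## References

[1] A. Avila, S. Gouëzel and M. Tsujii, "Smoothness of solenoidal attractors," *Discrete Contin. Dyn. Syst.*, vol. 15, 21-35, 2006.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 929-965, 1989.

[3] N. Dafnis, A. Giannopoulos and A. Tsolomitis, "Asymptotic shape of a random polytope in a convex body," *J. Funct. Anal.*, vol. 257, 2820-2839, 2009.

[4] G. Davis, S. Mallat and M. Avellaneda, "Adaptive greedy approximations," *Constr. Approx.*, vol. 13, 57-98, 1997.

[5] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Trans. Inform. Theory*, vol. 52, 255-261, 2006.

[6] J. Haddock and D. Needell, "On Motzkin's method for inconsistent linear systems," arXiv:1802.03126.

[7] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, 1985.

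[8] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit," arXiv:2307.07679.

[9] J. J. Kohn and L. Nirenberg, "An algebra of pseudo-differential operators," *Comm. Pure Appl. Math.*, vol. 18, 269-305, 1965.

[10] A. Lasota, T.-Y. Li and J. A. Yorke, "Asymptotic periodicity of the iterates of Markov operators," *Trans. Amer. Math. Soc.*, vol. 286, 751-764, 1984.

[11] C. Liverani, "Multidimensional expanding maps with singularities: a pedestrian approach," arXiv:1110.2001.

[12] F. Locatello, R. Khanna, M. Tschannen and M. Jaggi, "A unified optimization view on generalized matching pursuit and Frank-Wolfe," arXiv:1702.06457.

[13] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Processing*, vol. 41, 3397-3415, 1993.

[14] C. Moucer, A. Taylor and F. Bach, "Geometry-dependent matching pursuit: a transition phase for convergence on linear regression and LASSO," arXiv:2403.03072.

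[15] R. T. Seeley, "Complex powers of an elliptic operator," *Proc. Sympos. Pure Math.*, vol. 10, 288-307, 1967.

[16] R. S. Strichartz, "Multipliers on fractional Sobolev spaces," *J. Math. Mech.*, vol. 16, 1031-1060, 1967.

[17] D. Thomine, "A spectral gap for transfer operators of piecewise expanding maps," arXiv:1006.2608.

[18] M. Tsujii, "Virtually expanding dynamics," arXiv:2203.16103.
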